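# ONE BIT PER DECISION. IDENTIFYING A REINFORCEMENT LEARNER WITH PERFECT RECALL AND THIN-TAILED PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the machine of Cho and Rubinchik, a hidden balance of past payoffs switches an agent between a cognitive and an impulsive regime. We ask what the switching alone reveals. Suppose recall is perfect and each regime, on average, pushes the balance towards the other. Then a single infinite record of regimes determines the entire distribution of reinforcements in each regime, up to a common scale, among distributions with tails thinner than Poisson. The control rule may be unknown, noisy and history-dependent, provided its probability of overruling a large balance decays faster than exponentially. The tail condition is sharp. With finitely many payoffs, it is enough that this probability tends to zero.

In the Cho–Rubinchik parametrization, under two further nondegeneracy conditions, the record of active units determines all six probabilities. It determines payoffs, inhibition and the cost of thinking up to a unit and an origin. With almost perfect recall these conclusions hold approximately on compact classes of machines.

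J.E.L. *Classification numbers.* C14, D01, D83.
Keywords: two-system decision-making, reinforcement learning, nonparametric identification, switching random walk, entire functions.

## 1. Conceptual motivation and related research

How much of a decision-making machine can be seen from outside? Cho and Rubinchik (2017), henceforth CR, replace preferences by a mechanism: a control unit hands each problem to a cognitive or an impulsive unit according to their past payoffs. Such a model is attractive because its primitives are meant to be observable. Yet the payoffs are partly private feelings, and neither the cost of thinking nor the strength of inhibition can be read off an instrument.

What CR take as observed is which unit is active, and they propose to infer inhibition from it (their section 1.1.3). Their long-run prediction for this variable is one number, the frequency of thinking. The machine has twelve parameters besides its rate of forgetting, so that number cannot be enough.

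We show that the record contains far more. We work in the limit of perfect recall, from which CR draw their empirical implications, and in the case where both regimes stay in use. There the record of regimes determines two whole probability distributions, although no draw from either is ever seen (theorem 1). The observer needs no experimental variation and need not know the control rule. Some restriction on tails is necessary, and the boundary lies at the Poisson distribution (example 1).

The argument runs as follows. The balance cannot wander off, so gains and losses must cancel over long stretches. Cancellation of means fixes the frequency of thinking. Cancellation of fluctuations fixes the curve traced by the two moment generating functions, but not the speed at which it is traced. Recovering that speed is the main difficulty. We do it by continuing the curve to complex arguments, where long spells of thinking force the unknown reparametrization to omit a ray of values.

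### 1.1. What is known about reading mechanisms from behavior.

1.1.1. *Frequencies reveal means.* In the cumulative utility theory of Gilboa and Schmeidler (1997), choice frequencies determine ratios of payoffs. CR's formula for the frequency of thinking is of this kind. It is the first-order term of lemma 2 below.

1.1.2. *Identification usually relies on observed variation.* Matzkin (1992) identifies binary threshold models using covariates. Abbring (2012) uses covariates to identify a Lévy process with one-sided jumps from its crossing times. Masatlioglu and Vu (2026) identify a static two-system model by varying the menu. Here there are no covariates or menus, and jumps go both ways.

1.1.3. *Random walks can be recovered from partial data.* Kwaśnicki (2020) recovers a walk from the laws of the positive parts of its partial sums. Larsen (2024) shows that most finitely supported centered walks on $\mathbb Z$ are determined by their return probabilities. These results concern one step distribution and no feedback. Under an exact threshold rule our balance is the switching walk of Kemperman (1974); see Vysotsky (2024) for its stationary laws. We know of no earlier solution of the inverse problem for a walk with feedback, even when the rule is known.

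1.1.4. *Borrowed tools.* We start from Wald's exponential martingale. Its use for counts is close to Glynn and Whitt (1994), and lemma 2 resembles the uniqueness of the factorization in Hansen and Scheinkman (2009). Proposition 1 ends with the uniqueness argument for additive representations, cf. Debreu (1960). Lemma 3 is Weierstrass's construction of the Riemann surface of a curve (Weyl, 1955); common right factors of entire functions are studied by Eremenko and Rubel (1996). We do not use CR's convergence results.

## 2. The model

**2.1. The CR machine.** A problem is simple with probability $w$ and novel otherwise. The cognitive unit solves the two kinds with probabilities $a$ and $g$, the impulsive unit with probabilities $p$ and $b$. Success and failure pay $r_m$ and $-l_m$ on simple problems, and $r_f$ and $-l_f$ on novel ones. Thinking costs $\kappa$.

The accounts $C_t,I_t$ are averages of the net payoffs credited to the two units, discounted by $\beta$. If $C_t+h>I_t$, where $h$ is inhibition, the regime is cognitive and the cognitive unit acts. Under the reverse inequality the regime is impulsive. The impulsive unit then acts, except that a novel problem raises an alarm with probability $z$ and goes to the cognitive unit.

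The *balance* $Y_t=(C_t+h-I_t)/(1-\beta)$ satisfies $Y_{t+1}=\beta Y_t+\xi_t$. The *reinforcement* $\xi_t$ equals $h+x-\kappa$ when the cognitive unit earns $x$, and $h-x$ when the impulsive unit does. This recursion also makes sense at $\beta=1$, which we call *perfect recall*.

**2.2. General machines.** A *technology* is a triple $A=(A_0,A_1,A_2)$ of nonnegative measures on $\mathbb R$ such that $F_C=A_0+A_1$ and $F_I=A_0+A_2$ are probability measures. These two are the laws of the reinforcement in the two regimes, and $A_0$ accounts for alarms. We impose throughout:

**Assumption 1.** [Both regimes stay in use] $\int e^{\delta|x|}\,d(F_C+F_I)<\infty$ for some $\delta>0$, and the means satisfy $\mu_C<0<\mu_I$.

For the CR machine this is case (K) of their proposition 2.

A *machine* generates $Y_0,S_0,(O_0,\xi_0),Y_1,S_1,\dots$ in this order, from an arbitrary constant $Y_0$. Here $S_t\in\{C,I\}$ is the regime, and $O_t\in\{0,1\}$ indicates thinking. We require:

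1. $Y_{t+1}=\beta Y_t+\xi_t$, where $0\le\beta\le1$.
2. Given the history through $S_t$, the pair $(O_t,\xi_t)$ has law $P_{S_t}$, where $P_C=\delta_1\otimes F_C$ and $P_I=\delta_1\otimes A_0+\delta_0\otimes A_2$.
3. Given the history through $Y_t$, the probability of $S_t=I$ is at most $\omega(Y_t)$, and that of $S_t=C$ is at most $\omega(-Y_t)$.

The function $\omega:\mathbb R\to[0,1]$ is continuous and nonincreasing, with $\omega(+\infty)=0$. The control is *decisive* if $e^{Ky}\omega(y)\to0$ as $y\to\infty$ for every $K$. We call $(A,\beta,\omega)$ the *specification*.

*Interpretation.* The third condition says only that a large balance is seldom overruled. CR's threshold rule is decisive under any tie-breaking. So is a threshold blurred by Gaussian noise, and so is any rule that behaves arbitrarily inside a bounded band and follows the balance outside it. Logit choice is allowed but is not decisive.

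**2.3. The observer.** The *record* is the sequence $(O_t)$. A machine is *transparent* if $A_0=0$, so that the record shows the regime. Any machine whose regimes are observed can be treated as transparent, with technology $(0,F_C,F_I)$.

Two technologies are *proportional* if one is the image of the other under $x\mapsto cx$ for some $c>0$. The record cannot reveal $c$.

A *steady state* of a specification is a two-sided stationary process satisfying conditions 1–3, with $\mathsf Ee^{\varepsilon|Y_0|}<\infty$ for some $\varepsilon>0$. Two specifications are *indistinguishable* if they have ergodic steady states whose records have the same law. The next lemma, proved in the appendix, connects this notion to a single observed history.

**Lemma 1.** *For any class of specifications there is a map from $0$–$1$ sequences into the class with the following property. Applied to the record of any machine with a specification in the class, it almost surely returns a specification indistinguishable from the true one.*

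So if indistinguishable members of a class always have proportional technologies, one record determines the technology up to scale. We then say that the class is *identified from one record*.

**Notation.** Let $\alpha_j(\theta)=\int e^{\theta x}A_j(dx)$, and
$$\phi_C=\alpha_0+\alpha_1,\qquad \phi_I=\alpha_0+\alpha_2,\qquad \rho=\alpha_2/\alpha_1 .$$
For a transparent machine $\phi_I=\rho\phi_C$. Tildes refer to a second machine. Until section 6.2, $\beta=\tilde\beta=1$.

## 3. Benchmark: what the fluctuations reveal

**3.1. The observable curve.** Let $\mathcal O_t=\sigma(O_s:s<t)$.

**Lemma 2.** *Suppose two ergodic steady states have the same record law. There is a real analytic function $\psi$ near $0$, with $\psi(0)=0$ and $\psi'(0)>0$, such that*
$$\phi_C=\tilde\phi_C\circ\psi,\qquad \rho=\tilde\rho\circ\psi. \tag{1}$$
*Moreover, for every event $\mathcal E\in\mathcal O_0$ and all small $\theta$,*
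$$\frac{\mathsf E[e^{\theta Y_0};\mathcal E]}{\mathsf E\,e^{\theta Y_0}}=\frac{\mathsf E[e^{\psi(\theta)\tilde Y_0};\mathcal E]}{\mathsf E\,e^{\psi(\theta)\tilde Y_0}}. \tag{2}$$

*Proof.* We have $\rho(0)=1$ and $\rho'(0)=(\mu_I-\mu_C)/\alpha_1(0)>0$. So $u=\log\rho(\theta)$ has an analytic local inverse $\theta(u)$. Put $\Lambda(u)=u+\log\phi_C(\theta(u))$.

The conditional expectation of $e^{uO_t+\theta(u)\xi_t}$ is $\rho\phi_C$ in regime $C$ and $\rho\alpha_0+\alpha_2$ in regime $I$. Both equal $e^{\Lambda(u)}$. Hence
$$M_t(u)=\mathsf E[e^{\theta(u)Y_t}\mid\mathcal O_t]\big/\mathsf E\,e^{\theta(u)Y_t}$$
satisfies
$$\mathsf E[e^{uO_t}M_{t+1}(u)\mid\mathcal O_t]=e^{\Lambda(u)}M_t(u),\qquad M_t(0)=1,\qquad \mathsf EM_t(u)=1. \tag{3}$$
It is an $L^2$-valued analytic function of $u$ near $0$. Since $M_t$ and $\tilde M_t$ are functions of the record, we can place them on one probability space.

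Suppose the Taylor coefficients of $(\Lambda,M_t)$ and $(\tilde\Lambda,\tilde M_t)$ agree below order $n\ge1$. Let $\Delta$ and $D_t$ be the differences of the coefficients of order $n$. By (3),
$$\mathsf E[D_{t+1}\mid\mathcal O_t]=D_t+\Delta,\qquad \mathsf ED_t=0 .$$
Thus $\Delta=0$, and $D_t$ is a stationary square-integrable martingale. Consequently
$$\mathsf E(D_{t+1}-D_t)^2=\mathsf ED_{t+1}^2-\mathsf ED_t^2=0 .$$
By ergodicity $D_t$ is constant, hence zero. Induction gives $\Lambda=\tilde\Lambda$ and $M_t=\tilde M_t$. Now take $\psi=\tilde\theta\circ\log\rho$. □

*Interpretation.* For a transparent machine, the record determines the curve $\theta\mapsto(\phi_C(\theta),\phi_I(\theta))$ near $(1,1)$. Its slope there carries the same information as the frequency of the cognitive regime, $\Lambda'(0)=\mu_I/(\mu_I-\mu_C)$. Identification amounts to showing that $\psi$ is linear.

**3.2. Three or more units.** With more units this last step needs only calculus. Consider $N$ units with accounts $X_t\in\mathbb R^N$. In each period an observed unit $S_t$ is selected, and a fresh draw from $F_{S_t}$ is added to its account. Each $F_s$ has a negative mean and a moment generating function $\phi_s$ finite near $0$.

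**Proposition 1.** *Let $N\ge3$. Suppose that $S_t$ and the differences of the accounts are jointly stationary and ergodic, and that the differences have an exponential moment. Among such processes, whatever the selection rule, the law of $(S_t)$ determines $F_1,\dots,F_N$ up to a common scale.*

*Proof.* Let $\lambda_s$ be the local inverse of $\log\phi_s$. For small $u\in\mathbb R^N$, define $\Lambda(u)$ implicitly by $\sum_s\lambda_s(\Lambda-u_s)=0$, and put $\theta_s=\lambda_s(\Lambda-u_s)$. Then $\theta\cdot X_t$ depends only on the differences of the accounts. Equation (3) holds with $u_{S_t}$ in place of $uO_t$ and $\theta\cdot X_t$ in place of $\theta Y_t$.

For two processes with the same record law, induction on total degree gives $\Lambda=\tilde\Lambda$ as before. So the hypersurfaces $\sum\lambda_s(v_s)=0$ and $\sum\tilde\lambda_s(v_s)=0$ coincide near $0$. Comparing normals, at each of their points the ratio $\tilde\lambda_s'(v_s)/\lambda_s'(v_s)$ is independent of $s$. Since $N\ge3$, any two coordinates can be varied freely. All the ratios therefore equal one constant $c>0$, and $\phi_s(\theta)=\tilde\phi_s(c\theta)$. □

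For two units the corresponding statement is false, as example 1 will show.

## 4. Two regimes: a common parametrization

We now turn the local identity (1) into a global one. Call a meromorphic function *real* if it commutes with complex conjugation. The proof of the following lemma is in the appendix.

**Lemma 3.** *Let $(f_j)_{j\ge0}$ and $(\tilde f_j)_{j\ge0}$ be finite or countable families of real meromorphic functions on $\mathbb C$, with $f_0,\tilde f_0$ entire and nonconstant. Suppose $f_j=\tilde f_j\circ\psi$ for all $j$, with $\psi$ as in lemma 2. Then there are a Riemann surface $R$, isomorphic to $\mathbb C$ or $\mathbb C\setminus\{0\}$, holomorphic maps $\gamma,\tilde\gamma:\mathbb C\to R$ whose images together cover $R$, and meromorphic functions $k_j$ on $R$, such that:*

*(a) $f_j=k_j\circ\gamma$ and $\tilde f_j=k_j\circ\tilde\gamma$ for all $j$;*

*(b) $\gamma$ is the only holomorphic map $\mathbb C\to R$ with $f_j=k_j\circ\gamma$ for all $j$;*

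*(c) under a suitable universal covering $\mathbb C\to R$, the maps $\gamma,\tilde\gamma$ lift to real entire functions $G,\tilde G$ with $G(0)=\tilde G(0)=0$ and $G=\tilde G\circ\psi$ near $0$.*

We also write $k_j$ for its lift to $\mathbb C$, so that $f_j=k_j\circ G$. If $f_j$ and $\tilde f_j$ are both entire, then so is $k_j$, because the two images cover $R$.

**Lemma 4.** *Suppose $\phi_s=k_s\circ G$ for $s=C,I$, where $k_C,k_I,G$ are entire and $G$ is real. Then $G'$ has no real zero and $G(\mathbb R)=\mathbb R$.*

*Proof.* By convexity, $\phi_C'<0$ on $(-\infty,0]$ and $\phi_I'>0$ on $[0,\infty)$. This gives the first claim. Also $\phi_C(-\infty)=\phi_I(+\infty)=\infty$, so the monotone function $G$ is unbounded at both ends. □

**Notation.** Let $\|f\|_r=\max_{|\zeta|=r}|f(\zeta)|$. We use three classical facts about nonconstant entire functions.

- **(P)** If $G(0)=0$, then $\|k\circ G\|_r\ge\|k\|_{c_0\|G\|_{r/2}}$ for an absolute constant $c_0>0$. Consequently, if $k\circ G$ has order one, then either $G$ is a polynomial of degree $n$ and $k$ has order $1/n$, or $G$ is transcendental and $k$ has order zero (Pólya, 1926).
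- **(W)** If $k$ has order less than $1/2$, then $\limsup_{r\to\infty}\min_{|\zeta|=r}|k(\zeta)|=\infty$ (Wiman's theorem; Boas, 1954, ch. 3).
- **(PL)** If $\log\|G\|_r=o(r)$ and $G$ grows at most polynomially on some line, then $G$ is a polynomial (Phragmén–Lindelöf; Boas, 1954, ch. 6).

## 5. Basic identification result

Besides the curve, we use the information in long spells of the cognitive regime. For $n\ge0$ define
$$B_n(\theta)=\mathsf E\big[e^{\theta Y_n};\ S_{-1}=I,\ S_0=\dots=S_n=C\big].$$

**Lemma 5.** *Consider an ergodic steady state with decisive control and with $\phi_C,\phi_I$ entire.*

*(a) Every $B_n$ is entire, and $B_0>0$ on $\mathbb R$.*

*(b) Suppose $F_C((0,\infty))>0$, and let $\theta_*>0$ minimize $\phi_C$ on $\mathbb R$. If $x$ is real and $\operatorname{Re}\zeta<\theta_*<x$, then $B_n(\zeta)/B_n(x)\to0$.*

*Proof.* (a) Stationarity gives $\mathsf E\xi_0=0$, so both regimes have positive probability. By ergodicity both occur infinitely often in each direction of time. Hence $B_0>0$ on $\mathbb R$.

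For $\theta\le0$, condition 3 at time $0$ gives $B_0(\theta)\le\sup_ye^{\theta y}\omega(-y)$. For $\theta\ge0$, the same condition at time $-1$ gives $B_0(\theta)\le\phi_I(\theta)\sup_ye^{\theta y}\omega(y)$. Both bounds are finite. Finally, $B_n\le\phi_C^nB_0$ on $\mathbb R$.

(b) Let $v=\operatorname{Re}\zeta$. Decisiveness gives $e^{vy}\omega(-y)\le Ke^{\theta_*y}$ for all $y$ and some $K$. Applying condition 3 at time $n\ge1$,
$$|B_n(\zeta)|\le K\phi_C(\theta_*)^nB_0(\theta_*). \tag{4}$$

For a lower bound at $x$, put
$$K'=\sup_ye^{(x-\theta_*)y}\omega(y),\qquad \nu=\phi_C(\theta_*)/\phi_C(x)<1 .$$
Choose $L$ with $\omega(L)<1$ and $e^{(x-\theta_*)L}>K'\nu/(1-\nu)$. Both $F_C$ and $F_I$ charge $(0,\infty)$, so the stationary balance is unbounded above. Thus $\{Y_0>L,\ S_0=C\}$ has positive probability. Every spell has a beginning, so for some $m$ the event
$$\mathcal E=\{S_{-1}=I,\ S_0=\dots=S_m=C,\ Y_m>L\}$$
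has positive probability too.

Let $W_j(\theta)=\mathsf E[e^{\theta Y_{m+j}};\ \mathcal E,\ S_m=\dots=S_{m+j}=C]$. Subtracting the histories on which the spell ends at the next step gives
$$W_{j+1}(x)\ge\phi_C(x)W_j(x)-K'\phi_C(\theta_*)^{j+1}W_0(\theta_*).$$
Divide by $\phi_C(x)^{j+1}$ and sum. Since $W_0(x)\ge e^{(x-\theta_*)L}W_0(\theta_*)$,
$$\frac{B_{m+j}(x)}{\phi_C(x)^j}\ge\frac{W_j(x)}{\phi_C(x)^j}\ge\Big(e^{(x-\theta_*)L}-\frac{K'\nu}{1-\nu}\Big)W_0(\theta_*)>0 .$$
Together with (4), this gives $B_n(\zeta)/B_n(x)=O(\nu^n)$. □

A technology has *tails thinner than Poisson* if, for every $K$,
$$F_s(\{\xi:|\xi|>x\})\le e^{-Kx\log x}\qquad\text{for } s=C,I \text{ and all large }x. \tag{5}$$
All bounded and all Gaussian laws qualify. No density or lattice condition is imposed.

**Theorem 1.** *Consider transparent specifications with perfect recall, decisive control and tails thinner than Poisson. If two of them are indistinguishable, their technologies are proportional. Hence this class is identified from one record.*

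*Proof.* Apply (2) to the events $\mathcal E_n=\{S_{-n-2}=I,\ S_{-n-1}=\dots=S_{-1}=C\}$. By stationarity, $\mathsf E[e^{\theta Y_0};\mathcal E_n]=\phi_C(\theta)B_n(\theta)$. Therefore
$$B_n/B_0=(\tilde B_n/\tilde B_0)\circ\psi .$$
Apply lemma 3 to the family consisting of $\phi_C$, $\phi_I$ and all the $B_n/B_0$. We show that $G$ is linear. By lemma 4, after a change of sign if necessary, $G$ is an increasing bijection of $\mathbb R$.

*Step 1: on some open left or right half-plane $H$, the function $G$ omits a real ray.*

Suppose first that $F_C((0,\infty))=0$, so that $\phi_C$ is strictly decreasing on $\mathbb R$. If $G(\zeta)=G(x)$ with $x$ real, then
$$\phi_C(x)=\phi_C(\zeta)\le\phi_C(\operatorname{Re}\zeta),$$
so $x\ge\operatorname{Re}\zeta$. Thus $G$ omits $(-\infty,0]$ on $H=\{\operatorname{Re}\zeta>0\}$.

Otherwise let $H=\{\operatorname{Re}\zeta<\theta_*\}$. Suppose $G(\zeta)=G(x)$ with $\zeta\in H$ and $x>\theta_*$. The map $G$ is open and the zeros of $B_0$ are isolated, so by moving $x$ and $\zeta$ slightly we may assume $B_0(\zeta)\ne0$. Each $B_n/B_0$ is a function of $G$, which gives
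$$B_n(\zeta)/B_n(x)=B_0(\zeta)/B_0(x)\neq0\qquad\text{for all }n .$$
This contradicts lemma 5. So $G$ omits $(G(\theta_*),\infty)$ on $H$. Being open, it omits the endpoint too.

*Step 2: $G$ is a polynomial.*

By step 1, for a suitable sign and real constant $c$, a branch of $\sqrt{\pm(G-c)}$ has positive real part on $H$. By the Schwarz–Pick lemma, such a function is $O(1+|\zeta|^2)$ on every closed half-plane contained in $H$. There we have
$$G(\zeta)=O(1+|\zeta|^4). \tag{6}$$

Along the real half-line in $H$, one of the functions $\phi_s=k_s\circ G$ grows at least exponentially: $\phi_C$ towards $-\infty$, or $\phi_I$ towards $+\infty$. For this $s$, (6) gives $\log\|k_s\|_r\ge c_1r^{1/4}$ for some $c_1>0$ and all large $r$. By (P),
$$\log\|G\|_{r/2}\le4\log\log\|\phi_s\|_r+O(1). \tag{7}$$

Fix $K$ and put $x_0=e^{2r/K}$. For large $r$, (5) bounds the tail at $x\ge x_0$ by $e^{-2rx}$. Hence
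$$\|\phi_s\|_r\le\int e^{r|x|}F_s(dx)\le e^{rx_0}+1 .$$
So $\log\log\|\phi_s\|_r\le2r/K+O(\log r)$. Since $K$ is arbitrary, (7) gives $\log\|G\|_r=o(r)$. By (6) and (PL), $G$ is a polynomial.

*Step 3: the degree is one.*

A polynomial of degree at least three takes every sufficiently large value on any given half-plane, contrary to step 1. A real quadratic has a real critical point, contrary to lemma 4. So $G$ is linear.

The same argument applies to $\tilde G$. Therefore $\psi(\theta)=c\theta$ with $c>0$, and $\phi_s(\theta)=\tilde\phi_s(c\theta)$ for $s=C,I$. □

*Remark 1.* If both laws of a machine take values of both signs, condition (5) for that machine can be replaced by finiteness of all exponential moments. Add to the family the analogues of $B_n/B_0$ for impulsive spells. Step 1 then yields two overlapping half-planes that cover $\mathbb C$. So (6) holds everywhere, and $G$ is a polynomial by Liouville's theorem.

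With finitely many payoffs the curve alone suffices, and decisiveness can be dropped. The next result therefore covers logit choice. Its proof is in the appendix.

**Theorem 2.** *Let two transparent specifications with perfect recall and bounded reinforcements be indistinguishable. If one of the technologies has finite support, the two are proportional.*

## 6. Empirical implications and discussion

**6.1. Reading inhibition from behavior.** Return to the CR machine, and let the observer see only the active unit. The observer then cannot tell an alarm from ordinary thinking. Take the six probabilities in $(0,1)$, and order the payoffs as $r_f>r_m>-l_m>-l_f$. The transforms are
$$\alpha_0=z\,\sigma_f,\qquad \alpha_1=\sigma_m+(1-z)\sigma_f,$$
$$\alpha_2=e^{h\theta}\Big(w\big[pe^{-r_m\theta}+(1-p)e^{l_m\theta}\big]+(1-w)(1-z)\big[be^{-r_f\theta}+(1-b)e^{l_f\theta}\big]\Big),$$
where
$$\sigma_m=we^{(h-\kappa)\theta}\big[ae^{r_m\theta}+(1-a)e^{-l_m\theta}\big],\qquad \sigma_f=(1-w)e^{(h-\kappa)\theta}\big[ge^{r_f\theta}+(1-g)e^{-l_f\theta}\big].$$

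**Proposition 2.** *Let two such specifications with perfect recall be indistinguishable; their controls need not be decisive. Suppose that, for the first one,*

*(A) $r_f+h>\kappa$, and*

*(B) $\alpha_1$ and $\alpha_2$ have no common complex zero.*

*Then the two have the same $w,z,a,g,p,b$. Moreover, there are $c>0$ and $D\in\mathbb R$ such that, for each of the four payoffs $x$,*
$$\tilde x=cx+D,\qquad \tilde h=ch+D,\qquad \tilde\kappa=c\kappa+2D. \tag{8}$$
*Conversely, the change of parameters (8) only rescales the technology.*

The proof is in the appendix. Condition (A) says that solving a novel problem by thought favors further thought.

Condition (B) is generic, even when the payoffs are fixed integers. At each of the countably many zeros $\zeta$ of $\alpha_1$, the value $\alpha_2(\zeta)$ is affine in $(p,b)$. It can vanish identically only if $\zeta$ is imaginary and $w=(1-w)(1-z)$. Apart from that equality, (B) holds for all $(p,b)$ outside countably many lines.

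*Interpretation.* Alertness and the success rates of both units are revealed without a single answer being graded. Inhibition is revealed only relative to the payoffs. Raising every payoff and $h$ by $D$, and $\kappa$ by $2D$, leaves the reinforcements unchanged at every $\beta$. This shift and the unit are the only ambiguities, so an experimenter who knows two of the four payoffs recovers all twelve parameters.

**6.2. Almost perfect recall.** Normalize technologies by $\mu_I-\mu_C=1$, and fix a metric for their weak convergence.

**Proposition 3.** *Fix $\omega$ and a compact set $\mathcal K$ of normalized technologies satisfying assumption 1 with a uniformly bounded exponential moment. Suppose that at $\beta=1$ every pair from $\mathcal K$ is covered by theorem 1, theorem 2 or proposition 2. Then for every $\eta>0$ there is $\beta_0<1$ such that, whenever $A,\tilde A\in\mathcal K$ and $\beta,\tilde\beta\in[\beta_0,1]$, indistinguishability of $(A,\beta,\omega)$ and $(\tilde A,\tilde\beta,\omega)$ implies that $A$ and $\tilde A$ are within distance $\eta$.*

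The proof is in the appendix. By lemma 1, one record then locates the technology to within $\eta$, without knowledge of the exact rate of forgetting.

**6.3. Discussion.**

6.3.1. *The tail assumption.* In (5), "for every $K$" cannot be replaced by any one value of $K$, even if the control is known to be the exact threshold.

**Example 1.** For $0\le\lambda\le1/4$, let $\chi(\theta)=\exp\big(\theta+\lambda(e^\theta-1)\big)$. Consider the transparent technology with
$$\phi_I=\chi,\qquad \phi_C=\frac1{2\chi}+\frac14+\frac\chi4 .$$
Then $F_I$ is the law of one plus a Poisson variable. The masses of $F_C$ are $e^\lambda/2$ at $-1$, $\tfrac14-\tfrac12\lambda e^\lambda$ at $0$, and
$$\frac{\lambda^{j-1}}{(j-1)!}\Big(\frac{e^{-\lambda}}4-\frac{(-1)^j\lambda^2e^\lambda}{2j(j+1)}\Big)\qquad\text{at } j\ge1 .$$
All of them are nonnegative. The means are $\mu_I=1+\lambda$ and $\mu_C=-(1+\lambda)/4$.

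Let $S_t=C$ exactly when $Y_t\ge0$, and start from $Y_0=-1$. Each impulsive spell lasts one period. Each cognitive spell ends exactly at $-1$, so the lengths of the cognitive spells are independent and identically distributed.

For $0<s<1$, the time needed to descend one level has generating function $e^\theta$, where $\theta<0$ solves $s\phi_C(\theta)=1$. The length of a cognitive spell therefore has generating function $\phi_I(\theta)=\chi(\theta)$. This number is the unique root $y\in(0,1)$ of
$$s\Big(\frac1{2y}+\frac14+\frac y4\Big)=1,$$
and does not depend on $\lambda$.

So a continuum of pairwise nonproportional technologies have the same record law. Their tails are at most $e^{-x\log x+O(x)}$. After all reinforcements are divided by $2K$, they satisfy (5) for the given $K$.

6.3.2. *The assumption that both regimes stay in use.* If $\mu_C>0$, a threshold machine with perfect recall and a high initial balance thinks forever with positive probability. All such machines can produce the same record, so one record cannot identify them. Identification draws on the agent's continued vacillation.

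## 7. Conclusions

For a reinforcement learner with perfect recall who keeps using both regimes, the frequency of thinking is only the first of infinitely many observable quantities. With decisive control and tails thinner than Poisson, these quantities determine both distributions of reinforcement up to scale. For nondegenerate CR machines, the record of active units determines the primitives up to a unit and an origin.

We have not recovered the control rule itself, nor bounded the length of record needed for a given accuracy. For fixed $\beta<1$ we have proved only approximate identification. These questions remain open.

## Appendix A. Proofs

*Proof of lemma 1.* Choose a small $\varepsilon>0$ with $\phi_C(\varepsilon)<1$ and $\phi_I(-\varepsilon)<1$, and put $V_t=\cosh\varepsilon Y_t$. Let $\mathsf E_t$ denote expectation given the history through $Y_t$. Then
$$\mathsf E_te^{\varepsilon Y_{t+1}}\le e^{\varepsilon\beta Y_t}\big(\phi_C(\varepsilon)+\omega(Y_t)\phi_I(\varepsilon)\big).$$
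This and its mirror image give constants $\lambda<1$ and $K$, independent of $\beta$, with
$$\mathsf E_tV_{t+1}\le\lambda V_t+K. \tag{9}$$
For a machine it follows that $\sup_t\mathsf EV_t<\infty$ and $\mathsf E_t\sqrt{V_{t+1}}\le\sqrt{\lambda V_t}+\sqrt K$. By the strong law for $L^2$-bounded martingale differences, the time averages of $\sqrt{V_t}$ are almost surely bounded.

For a stationary law of $(Y_t,S_t,O_t)$, conditions 2 and 3 say that the functions
$$H_1\cdot\Big(f(O_0,Y_1-\beta Y_0)-\int f\,dP_{S_0}\Big) \tag{10}$$
have mean zero, and that the functions
$$H_2\cdot\big(\mathbb 1_{S_0=I}-\omega(Y_0)\big),\qquad H_2\cdot\big(\mathbb 1_{S_0=C}-\omega(-Y_0)\big) \tag{11}$$
have nonpositive mean. Here $f$ is bounded and Lipschitz. The factors $H_1$ and $H_2\ge0$ are bounded continuous functions of finitely many coordinates, through $S_0$ and through $Y_0$ respectively. Countably many such tests suffice.

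Call a path *typical* if the time averages of $\sqrt{V_t}$ are bounded, those of (10) tend to zero, and those of (11) have nonpositive upper limits. By the martingale strong law, almost every path of a machine is typical. The empirical laws of the shifts of a typical path are tight, and all their limit points are steady states.

Map a sequence to any specification in the class for which it is the record of a typical path, and arbitrarily if there is none. Almost surely the true specification and the selected one both have typical paths with the observed record. Passing to limits along a common subsequence gives two steady states with the same record law.

It remains to make them ergodic. The martingale strong law and Birkhoff's theorem, applied to (10) and (11), show that almost every ergodic component of a steady state is a steady state. The record of such a component is ergodic. By uniqueness of the ergodic decomposition of the common record law, some component of the first steady state and some component of the second have the same record law. □

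*Proof of lemma 3.* An *element* is a family $(e_j)$ of meromorphic functions on a common disc $|t|<r$, with $e_0=c+t^n$ for some $c\in\mathbb C$ and $n\ge1$, such that no nontrivial rotation by an $n$-th root of unity preserves every $e_j$. Identify elements that agree near $0$ after a rotation by an $n$-th root of unity.

Any meromorphic family near a point, with holomorphic nonconstant zeroth member, defines an element. To obtain it, choose a coordinate in which that member is $c+t^m$. Then pass to the variable $t^d$, where $d$ is the order of the group of $m$-th roots of unity that preserve the family. Composing the family with a nonconstant holomorphic germ does not change the element.

An element defines distinct elements at distinct points of its disc, since a coincidence would produce a forbidden rotation. These discs serve as compatible charts on the set of elements. The resulting space is Hausdorff. Indeed, two elements that cannot be separated have the same $c$ and share a noncentral element arbitrarily near their centers. Continuing it around $c$ shows that they have the same $n$ and differ by a rotation.

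Let $\gamma(\zeta)$ and $\tilde\gamma(\zeta)$ be the elements defined at $\zeta$ by the two given families. These maps are holomorphic, and $\gamma=\tilde\gamma\circ\psi$ near $0$. The union $R$ of their images is thus a connected Riemann surface. Define $k_j$ to be $e_j$ in each chart, which gives (a).

If $f_j=k_j\circ\gamma^*$ for all $j$, then the element of $(f_j)$ at $\zeta$ is the element of $(k_j)$ at $\gamma^*(\zeta)$. The latter is $\gamma^*(\zeta)$ itself, which proves (b).

The surface $R$ is not compact, since $k_0$ is holomorphic and nonconstant. By Liouville's theorem it is not covered by the disc. By uniformization it is $\mathbb C$ or $\mathbb C\setminus\{0\}$.

Conjugation of elements is an antiholomorphic involution of $R$ that sends $\gamma(\zeta)$ to $\gamma(\bar\zeta)$, and likewise for $\tilde\gamma$. It lifts to an antiholomorphic involution of $\mathbb C$ fixing a point above $\gamma(0)$. In a suitable affine coordinate centered at that point, the lift is ordinary conjugation. Lifting $\gamma$ and $\tilde\gamma$ through that point gives (c). □

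**Lemma 6.** *Suppose (1) holds for two technologies with bounded support, the first with finite support. Apply lemma 3 with $(f_0,f_1)=(\phi_C,\rho)$. If $\psi$ is not linear, then one of the following holds:*

*(i) $G$ is a quadratic polynomial;*

*(ii) the atoms of $F_C$ and $F_I$ generate a group $d\mathbb Z$ with $d>0$, and $G(\zeta)=Q(e^{d\zeta})$ for a real Laurent polynomial $Q$.*

*In neither case is $\phi_I$ an entire function of $G$.*

*Proof.* Both $\phi_C$ and $\tilde\phi_C$ have order one. If $G$ were linear, $k_0$ would have order one. Then (P) would make $\tilde G$ linear, and so $\psi$ too. Hence $G$ is not linear, and $k_0$ has order less than one. A nonconstant periodic entire function has order at least one, so $R=\mathbb C$ and we may identify $\gamma$ with $G$.

Suppose $G$ is not quadratic. By (P), $k_0$ has order less than $1/2$. The function $\phi_C=k_0\circ G$ is bounded on every vertical strip. By (W), the image of the strip under $G$ avoids arbitrarily large circles centered at $0$. This image is connected, so it is bounded.

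By simultaneous Diophantine approximation, choose $\tau_n\to\infty$ with $e^{i\tau_nx}\to1$ for every atom $x$. By Montel's theorem, a subsequence of $G(\cdot+i\tau_n)$ converges locally uniformly. Its limit $G^*$ satisfies $k_j\circ G^*=f_j$, so $G^*=G$ by lemma 3(b). By Hurwitz's theorem, $G$ has zeros $\zeta_n$ with $\zeta_n-i\tau_n\to0$.

At these points $\phi_C=\rho=1$, and hence $\phi_I=1$. Therefore $\phi_s(\operatorname{Re}\zeta_n)\ge1$ for both $s$. Since $\mu_C<0<\mu_I$ and $\operatorname{Re}\zeta_n\to0$, this forces $\operatorname{Re}\zeta_n=0$ for large $n$. Then $e^{\zeta_nx}=1$ for every atom, so the atoms generate a group $d\mathbb Z$.

By lemma 3(b), $G$ inherits the period $2\pi i/d$ from $\phi_C$ and $\rho$. By the inequality in (P), it is of exponential type. It is therefore a Laurent polynomial in $e^{d\zeta}$, which gives (ii).

For the last claim, suppose $\phi_s=k_s\circ G$ with $k_s$ entire, for $s=C,I$. Lemma 4 excludes (i). In case (ii), each $k_s$ is a nonconstant polynomial, because $k_s\circ Q$ is a nonconstant Laurent polynomial. By lemma 4, $\phi_s$ then tends to infinity at both ends of $\mathbb R$, so it has a minimizer $\theta_s$.

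The number $G(\theta_s+i\pi/d)$ is real, so it equals $G(x)$ for some real $x$. Thus
$$\phi_s(\theta_s)\le\phi_s(x)=\phi_s(\theta_s+i\pi/d)=\sum_j(-1)^jF_s(\{jd\})e^{jd\theta_s}.$$
Both laws must then be carried by $2d\mathbb Z$, contradicting the definition of $d$. □

*Proof of theorem 2.* In the setting of lemma 6, $\phi_I=(k_0k_1)\circ G$ and $\tilde\phi_I=(k_0k_1)\circ\tilde G$. Both are entire, so $k_0k_1$ has no poles. By lemma 6, $\psi$ is linear. □

*Proof of proposition 2.* Suppose $\psi$ is not linear. We show that $\alpha_1$ is an entire function of $G$ in both cases of lemma 6. By (B), the zeros of $\alpha_1$ are exactly the poles of $\rho=k_1\circ G$, with multiplicity.

In case (i), $G$ is invariant under $\zeta\mapsto2\theta_0-\zeta$ for some real $\theta_0$. So are $\phi_C$ and the zeros of $\alpha_1$. By Hadamard's theorem,
$$\alpha_1(2\theta_0-\zeta)=e^{c(\zeta-\theta_0)}\alpha_1(\zeta)$$
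for some real $c$. On $\mathbb R$ we have $(1-z)\phi_C\le\alpha_1\le\phi_C$, which forces $c=0$. So $\alpha_1$ is an entire function of $G$.

In case (ii), write $Z=e^{d\zeta}$. Here $k_0$ is a polynomial. By (A) and assumption 1, $\phi_C=k_0(Q(Z))$ contains both positive and negative powers of $Z$. So the extreme exponents of $Q$ satisfy $-n_-<0<n_+$, and $Q$ maps $\mathbb C\setminus\{0\}$ onto $\mathbb C$.

It follows that $k_1$ has finitely many poles. Let $T$ be a polynomial with these poles as its zeros, with multiplicity. Then $\alpha_1=cZ^mT(Q(Z))$ for some constant $c$ and integer $m$. Since $\alpha_1$ and $\phi_C$ have the same extreme exponents,
$$m+n_+\deg T=n_+\deg k_0,\qquad m-n_-\deg T=-n_-\deg k_0 .$$
Hence $m=0$, and $\alpha_1$ is a polynomial in $G$.

In both cases $\phi_I=\phi_C+(\rho-1)\alpha_1$ is a meromorphic function of $G$. Since $G$ is onto $\mathbb C$, that function has no poles. This contradicts lemma 6.

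So $\psi$ is linear. After rescaling the second machine, $\phi_C=\tilde\phi_C$ and $\rho=\tilde\rho$. The ordered atoms of $F_C$ and their masses give $w,a,g$ and the four numbers $h+x-\kappa$. In particular, the two machines share $\sigma_m$ and $\sigma_f$.

From $\tilde\alpha_1\alpha_2=\alpha_1\tilde\alpha_2$ and (B), the quotient $\tilde\alpha_1/\alpha_1$ is entire. If $z\ne\tilde z$, then $\sigma_m$ is a linear combination of $\alpha_1$ and $\tilde\alpha_1$, so $\sigma_m/\alpha_1$ is entire, and of finite order. It tends to zero uniformly as $\operatorname{Re}\zeta\to\pm\infty$, because the extreme exponents of $\alpha_1$ come from $\sigma_f$. The Phragmén–Lindelöf principle for a strip makes it bounded, hence identically zero, which is impossible.

Therefore $z=\tilde z$, $\alpha_1=\tilde\alpha_1$ and $\alpha_2=\tilde\alpha_2$. The last equality gives $p,b$ and the four numbers $h-x$. Agreement of all the numbers $h-x$ and $h+x-\kappa$ is equivalent to (8) with $c=1$. This also proves the converse. □

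*Proof of proposition 3.* Suppose not. Then there are indistinguishable pairs with $\beta_n,\tilde\beta_n\to1$ whose technologies stay at distance at least $\eta$. Along a subsequence these technologies converge to distinct $A,\tilde A\in\mathcal K$.

The means are continuous on $\mathcal K$, so they are bounded away from zero. Hence $\varepsilon$, $\lambda$ and $K$ in (9) can be chosen uniformly. In a steady state, iterating (9) and using Jensen's inequality gives
$$\mathsf E\min(V_0,L)\le\mathsf E\min\big(\lambda^tV_0+K/(1-\lambda),\,L\big)$$
for all $t$ and $L$. Thus $\mathsf EV_0\le K/(1-\lambda)$.

The two sequences of steady states are therefore tight. The conditions on (10) and (11) pass to the limit. We obtain steady states of $(A,1,\omega)$ and $(\tilde A,1,\omega)$ with the same record law. As in the proof of lemma 1, they can be taken ergodic. So $A$ and $\tilde A$ are proportional. Both are normalized, hence equal, a contradiction. □
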